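# A Norm-Free Majorant Principle for Newton's Method in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method does not depend on a norm, but the hypotheses of the theorems of Kantorovich and Smale do. We remove the norm in finite dimension. To an entire map $F:\mathbb R^n\to\mathbb R^n$ and a point $x_0$ with $F'(x_0)$ non-singular we attach a number $\sigma$, defined by traces of matrices built from the Taylor coefficients at $x_0$. It is invariant under linear changes of both the unknowns and the equations. We prove that $\sigma<1$ if and only if the Taylor series has a scalar or vector majorant with a strict supersolution, and that Newton's method then converges Q-quadratically. We also prove that the infimum of Smale's $\alpha$ over all norms is given by spectral radii, with an explicit error bound for polynomial systems. This is a nonlinear counterpart of the Berger–Wang formula. Finally, for maps with bounded continuous second derivative, we replace the majorant condition of Ferreira and Svaiter by an eigenvalue condition, provided the majorant function has a positive continuous second derivative and a simple first root.

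AMSC: 65H10, 49M15, 15A60.

## 1 Introduction

The majorant principle proves that an equation has a solution, and that Newton's method finds it, by comparison with a simpler equation [13, 14]. Ferreira and Svaiter [12], following Wang [22], gave it a form which contains Kantorovich's Theorem, Smale's Theorem [21] and a version of the theorem of Nesterov and Nemirovskii [16].

These results need a norm, and the same Newton sequence may be certified in one norm and not in another. Deuflhard and Heindl [10] removed the norm on the range of the operator, and the monograph [9] develops several theories with partial invariance. In the last application in [12], the norm on the domain is supplied by the Hessian of a convex function. A general equation supplies none. Which property of the equation itself, then, makes a majorant exist?

We answer this question in $\mathbb R^n$ in three settings.

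- For entire maps, a coefficientwise majorant with a strict supersolution exists exactly when one scalar series of traces has radius of convergence greater than one (Theorem 4). This test is fully affine invariant. It can succeed where the theorem of [12] fails for every norm and every majorant function.
- For entire maps, the best value of Smale's $\alpha$ over all norms is determined by eigenvalues. For polynomial maps, finitely many eigenvalues determine it to any prescribed relative accuracy (Theorem 5).
- For maps with bounded continuous second derivative, and majorant functions $f$ of class $C^2$ with $f''>0$, we give an eigenvalue condition which holds whenever the majorant condition of [12] holds in some norm. It implies convergence when the first root of $f$ is simple (Theorem 12). In [12] simplicity only improves the rate and the uniqueness region. Here a solution may fail to exist without it.

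The necessity statements concern the existence of majorants. Newton's method may of course converge when there is none.

The closest earlier results are linear. Rota and Strang [19] expressed the joint spectral radius of a set of matrices as an infimum over norms. Berger and Wang [2] expressed it through eigenvalues, Chen and Zhou [7] through traces, and Bochi [4] and Breuillard [5] made the eigenvalue formula quantitative. In our problem products are replaced by trees. The matrices to be multiplied then depend on the very vectors that have to be estimated, so the boundedness assumed in the linear theory is not available. Lemma 6 overcomes this difficulty.

For one bilinear map with non-negative coefficients, a growth formula of this kind is due to Bui [6]. The nonlinear joint spectral radius of [8] is a different notion, which concerns order-preserving maps on cones. Tree expansions of solutions are classical [1], our traces are of the type called aromas in [15], and the description of Newton iterates by Strahler numbers comes from [11, 17].

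Subsection 1.1 fixes the notation and proves two facts about matrices. Section 2 states and proves the theorems. Section 3 gives examples, including ones which show that the main hypotheses are needed.

### 1.1 Notation and auxiliary results

We write $\rho(L)$ for the spectral radius of a matrix $L$ and $B(x,r)$ for an open ball. A norm on $\mathbb R^n$ induces the usual norms on multilinear maps and on quotient spaces. When no norm is specified, any fixed one may be used. Inequalities between vectors are componentwise.

We will use the following part of [12, Theorem 2].

**Theorem 1 (Ferreira and Svaiter).** *Let $F$ be a map between Banach spaces, continuously differentiable on $B(x_0,R)$, with $F'(x_0)$ non-singular. Let $f:[0,R)\to\mathbb R$ be continuously differentiable, with*

$$\|F'(x_0)^{-1}F(x_0)\|\le f(0),\qquad \|F'(x_0)^{-1}[F'(y)-F'(x)]\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|) \tag{1}$$

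*whenever $\|x-x_0\|+\|y-x\|<R$. Assume that*

**h1)** *$f(0)>0$ and $f'(0)=-1$;*

**h2)** *$f'$ is convex and strictly increasing;*

**h3)** *$f$ has a root in $(0,R)$, the smallest being $t_*$;*

**h4)** *$f'(t_*)<0$.*

*Then Newton's method from $x_0$ is well defined, stays in $B(x_0,t_*)$ and converges Q-quadratically to a zero of $F$.*

A *system* on $\mathbb R^n$ consists of a vector $s$ and, for each $k\ge2$, a set $\mathcal A_k$ of $k$-linear maps of $\mathbb R^n$ into itself. We require the numbers $a_k=\sup_{A\in\mathcal A_k}\|A\|$ to be finite and to satisfy $a_k^{1/k}\to0$, with $a_k=0$ if $\mathcal A_k$ is empty. This requirement does not depend on the norm. A system generates the following formal expressions.

- A *tree* is either $s$ or $A(T_1,\dots,T_k)$, where $A\in\mathcal A_k$ and the $T_i$ are trees.
- An *elementary context* is $E=A(T_1,\dots,T_{i-1},\,\cdot\,,T_{i+1},\dots,T_k)$. The $T_j$ are its *side trees*.
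- A *context* is a product $C=E_1\cdots E_l$ of elementary contexts. The empty product is $I$.

The *weight* $|T|$ or $|C|$ is the number of occurrences of $s$. The value of a tree is a vector and the value of a context is a matrix. We use the same letter for an expression and its value, but sums always run over expressions. A context may be viewed as a tree with one leaf left empty. The factorizations $T=CS$ into a context and a tree correspond to the nodes of $T$, so there are fewer than $2|T|$ of them.

The first auxiliary result is the classical trace form argument.

**Proposition 2.** *Let $\mathcal S$ be a set of $n\times n$ matrices which contains $I$ and is closed under products. Let $V''\subset V'$ be $\mathcal S$-invariant subspaces with no invariant subspace strictly between them. Write $L_W$ for the map induced by $L$ on $W=V'/V''$. Then there are $Q_1,\dots,Q_q\in\mathcal S$ and $c>0$ such that*

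$$\|L_W\|\le c\sum_{i}|\operatorname{tr}(LQ_i)|,\qquad L\in\operatorname{span}\mathcal S.$$

*Proof.* Choose the $Q_i$ to form a basis of the algebra $\operatorname{span}\mathcal S$. By linearity, it suffices to show that $L_W=0$ when all these traces vanish. In that case, for every $Q$ in the algebra, all positive powers of $QL$ have trace zero, so $QL$ is nilpotent. If $L_Ww\ne0$, the algebra maps $L_Ww$ onto a non-zero invariant subspace of $W$, which must be $W$. Hence $(QL)_Ww=w$ for some $Q$, a contradiction. □

The second adapts an argument of Breuillard [5]. Put

$$\delta_n=(8n)^{-(2n)^{n+1}}.$$

**Proposition 3.** *Suppose that, for some norm on $\mathbb R^n$, the matrices $C_1,\dots,C_n$ have norm at most $1$ and $\|C_n\cdots C_1\|>1/2$. Then some non-empty product of at most $n^2$ factors from $\{C_1,\dots,C_n\}$ has spectral radius at least $\delta_n$.*

*Proof.* Choose $v_0$ so that the vectors $v_0$ and $v_j=C_jv_{j-1}$, $1\le j\le n$, all have norm in $(1/2,1]$. There is a relation $\sum_{j=0}^nc_jv_j=0$ with $\max|c_j|=1$. Let $\varepsilon_j=(8n)^{-(2n)^{n-j}}$, let $i$ be the first index with $|c_i|\ge\varepsilon_i$, and put

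$$\varepsilon=\varepsilon_i,\qquad L=-\sum_{j>i}\frac{c_j}{c_i}\,C_j\cdots C_{i+1}.$$

Then $\|I-L\|\le2n/\varepsilon$. Since $|c_j|<\varepsilon^{2n}$ for $j<i$, we also have $\|(I-L)v_i\|\le n\varepsilon^{2n-1}$.

If $\rho(L)\le1/2$, the eigenvalues of $I-L$ have modulus at least $1/2$, and the Cayley–Hamilton theorem gives

$$\|v_i\|\le\sum_{q=1}^n\binom nq2^q\|(I-L)^qv_i\|\le 3^n(2n/\varepsilon)^{n-1}n\varepsilon^{2n-1}=\tfrac12(6n\varepsilon)^n<\tfrac12 .$$

This is false, so $\rho(L)>1/2$.

It follows that $|\operatorname{tr}L^q|>4^{-q}$ for some $1\le q\le n$. Otherwise Newton's identities would bound the $q$-th coefficient of the characteristic polynomial by $4^{-q}$ for each $q$, which forces $\rho(L)<1/2$. Expanding $L^q$, we find a product $P$ of the required form with

$$n\rho(P)\ge|\operatorname{tr}P|\ge\Big(\frac{\varepsilon}{4n}\Big)^q\ge(2\varepsilon^2)^n\ge n\delta_n.\qquad\square$$

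## 2 Kantorovich's Theorem without a Norm

We first define the invariants and state the results for entire maps. The proofs begin by passing from traces to norms. Convergence, the construction of majorants and the construction of norms follow from that step.

Let $F:\mathbb R^n\to\mathbb R^n$ be *entire*, that is, the restriction of a holomorphic map on $\mathbb C^n$. Let $F'(x_0)$ be non-singular and put

$$s=-F'(x_0)^{-1}F(x_0),\qquad A_k=-\frac{1}{k!}F'(x_0)^{-1}F^{(k)}(x_0),\qquad \Phi(u)=s+\sum_{k\ge2}A_k(u,\dots,u).$$

Thus $F'(x_0)^{-1}F(x_0+u)=u-\Phi(u)$. The vector $s$ and the sets $\mathcal A_k=\{A_k\}$ form a system, with finitely many contexts of each weight. For example, up to the position of the empty slots, the contexts of weight two are $A_2(s,\cdot)^2$, $A_2(A_2(s,s),\cdot)$ and $A_3(s,s,\cdot)$. Define

$$\sigma=\limsup_{m\to\infty}\Big(\sum_{|C|=m}|\operatorname{tr}C|\Big)^{1/m},\qquad \alpha_*=\limsup_{m\to\infty}\Big(\sup_{|C|=m}|\operatorname{tr}C|\Big)^{1/m}. \tag{2}$$

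A linear change of the equations leaves every context unchanged. An affine change of the unknowns conjugates all contexts by one matrix. So $\sigma$ and $\alpha_*$ have the same invariance as Newton's method.

**Definition 1.** A *majorant* of $F$ at $x_0$ consists of the following data, for some $N\ge1$:

- compact convex sets $Z_1,\dots,Z_N\subset\mathbb R^n$, symmetric about $0$, whose sum has non-empty interior;
- vectors $b,t\in\mathbb R^N_+$;
- $k$-linear maps $P_k$ of $\mathbb R^N$ into itself, $k\ge2$, with non-negative coefficients.

Writing $Z(\tau)=\sum_i\tau_iZ_i$ for $\tau\in\mathbb R^N_+$, and $e_i$ for the unit vectors, we require

$$s\in Z(b),\qquad A_k(Z_{i_1},\dots,Z_{i_k})\subset Z\big(P_k(e_{i_1},\dots,e_{i_k})\big) \tag{3}$$

for all $k$ and all indices, and that $t$ be a strict supersolution:

$$b+\sum_{k\ge2}P_k(t,\dots,t)<t. \tag{4}$$

**Remark 1.** For $N=1$ the set $Z_1$ is the unit ball of an arbitrary norm, and (3) reads $\|s\|\le b$, $\|A_k\|\le P_k$. Condition (4) says that $f(t)=b-t+\sum P_kt^k$ takes a negative value, which corresponds to **h3** and **h4**. Smale's Theorem uses $P_k=\gamma^{k-1}$. Coordinate segments $Z_i$ give componentwise majorants, and balls in complementary subspaces give majorants for block norms.

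**Theorem 4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be entire and $F'(x_0)$ non-singular. Then $F$ has a majorant at $x_0$ if and only if $\sigma<1$.*

*In that case the sum of all trees converges absolutely. Put $Z_*=\{\sum_Tc_TT:\ |c_T|\le1\}$. On $x_0+Z_*$ the map $F$ is injective and $F'$ is non-singular. The sequence*

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k),\qquad k=0,1,\dots,$$

*is well defined, stays in $x_0+Z_*$ and converges Q-quadratically to the zero $x_*=x_0+\sum_TT$ of $F$, with*

$$\limsup_{k\to\infty}\|x_*-x_k\|^{1/2^k}\le\sigma. \tag{5}$$

*Moreover, $Z_*\subset Z(t)$ for every majorant.*

For a given norm, Smale's invariant is $\alpha_{\|\cdot\|}=\|s\|\sup_{k\ge2}\|A_k\|^{1/(k-1)}$. Let

$$r_m=\sup_{1\le|C|\le m}\rho(C)^{1/|C|}.$$

**Theorem 5.** *Let $F:\mathbb R^n\to\mathbb R^n$ be entire and $F'(x_0)$ non-singular. Then*

$$\inf_{\|\cdot\|}\alpha_{\|\cdot\|}=\alpha_*=\sup_m r_m,\qquad \alpha_*\le\sigma\le(3+2\sqrt2)\,\alpha_*, \tag{6}$$

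*where the infimum runs over all norms on $\mathbb R^n$. If $F$ is a polynomial map of degree at most $D$, with $D\ge2$, then for every integer $l\ge1$*

$$r_m\le\alpha_*\le\delta_n^{-1/l}\,r_m,\qquad m=n^2D(2D)^n\,l. \tag{7}$$

### 2.1 From traces to norms

In this subsection the system is arbitrary. For a family of non-negative numbers, let $[\,\cdot\,]_1$ be its sum and $[\,\cdot\,]_\infty$ its supremum. The family is indexed by all trees, contexts or elementary contexts, as the letter inside indicates.

**Lemma 6.** *Let $p\in\{1,\infty\}$. If $p=1$, assume that each $\mathcal A_k$ has at most one element. Suppose that $[z^{|C|}|\operatorname{tr}C|]_p<\infty$ for all $0<z<z_0$. Then*

$$[z^{|T|}\|T\|]_p<\infty\quad\text{and}\quad[z^{|C|}\|C\|]_p<\infty,\qquad 0<z<z_0.$$

*Proof.* **Irreducible quotients.** Apply Proposition 2 to the values of the contexts. For a fixed context $Q$, the map $C\mapsto CQ$ is injective on expressions and adds $|Q|$ to the weight. Hence, for every quotient $W$ as in that proposition,

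$$[z^{|C|}\|C_W\|]_p<\infty,\qquad 0<z<z_0. \tag{8}$$

**Trees.** The span $V$ of the trees is invariant under all contexts. Take a maximal chain of invariant subspaces $0=V_0\subset\dots\subset V_h=V$. We prove by descending induction on $j$ that

$$[z^{|T|}\operatorname{dist}(T,V_j)]_p<\infty,\qquad 0<z<z_0. \tag{9}$$

This is trivial for $j=h$. Assume it for some $j\ge1$, put $W=V_j/V_{j-1}$, and fix $z<w<z_0$.

We replace each large tree by a substitute of controlled size. Choose trees $S_1,\dots,S_q$ which form a basis of $V$ modulo $V_j$, and write $T\equiv\sum_ic_i(T)S_i$ modulo $V_j$. By (9), $[w^{|T|}|c_i(T)|]_p<\infty$. For an integer $M\ge1$ define

$$T^\circ=T\ \text{ if }|T|\le M,\qquad T^\circ=\sum_ic_i(T)S_i\ \text{ if }|T|>M.$$

Then $T-T^\circ\in V_j$ and $\beta:=[z^{|T|}\|T^\circ\|]_p<\infty$.

We can fix $M$ so large that, for *every* seminorm $\varphi$ on $V$,

$$[z^{|T|}\varphi(T^\circ)]_p\le[w^{|T|}\varphi(T)]_p. \tag{10}$$

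Indeed, call the right side $\Lambda$. The trees of weight at most $M$ contribute at most $(z/w)\Lambda$ to the left side. Since $\varphi(S_i)\le w^{-|S_i|}\Lambda$, the others contribute at most

$$(z/w)^M\sum_i[w^{|T|}|c_i(T)|]_p\,w^{-|S_i|}\,\Lambda.$$

The coefficient of $\Lambda$ here is independent of $\varphi$ and tends to $0$ as $M\to\infty$. This proves (10).

For a context $C$, let $C^\circ$ be the matrix obtained by replacing, in each elementary factor, every side tree $T$ to the left of the empty slot by $T^\circ$. It is a linear combination of contexts, so it preserves $V_j$ and $V_{j-1}$. Once the maps $A$ and the positions of the slots in the factors are fixed, $\|C_W\|$ is a seminorm in each side tree. Applying (10) to one replaced side tree at a time, and $z\le w$ to the other side trees, we get from (8)

$$[z^{|C|}\|C^\circ_W\|]_p\le[w^{|C|}\|C_W\|]_p<\infty. \tag{11}$$

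Define $d(s)=0$ and, for $T=A(T_1,\dots,T_k)$, let $d(T)=A(T_1^\circ,\dots,T_k^\circ)-T^\circ$. Since $a_k^{1/k}\to0$,

$$[z^{|T|}\|d(T)\|]_p\le\beta+\sum_{k\ge2}a_k\beta^k<\infty. \tag{12}$$

Telescoping gives

$$T-T^\circ=d(T)+\sum_{i=1}^kA(T_1^\circ,\dots,T_{i-1}^\circ,\ T_i-T_i^\circ,\ T_{i+1},\dots,T_k).$$

In particular $d(T)\in V_j$. Iterating this identity, we obtain $T-T^\circ=\sum_{T=CS}C^\circ d(S)$. Therefore

$$z^{|T|}\operatorname{dist}(T,V_{j-1})\le z^{|T|}\|T^\circ\|+\sum_{T=CS}z^{|C|}\|C_W^\circ\|\cdot z^{|S|}\|d(S)\|.$$

For $p=1$, the sum over $T$ is finite by (11) and (12). For $p=\infty$, the right side is $O(|T|)$, and this factor is absorbed by any decrease of $z$. As $z<z_0$ was arbitrary, (9) holds for $j-1$. The case $j=0$ is the first assertion of the lemma.

**Contexts.** Let $\beta'=[z^{|T|}\|T\|]_p$, now known to be finite. Then

$$[z^{|E|}\|E\|]_p\le\sum_kka_k(\beta')^{k-1}<\infty.$$

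A maximal chain of invariant subspaces of $\mathbb R^n$ puts all contexts in block triangular form. Write $C=C^d+C^u$, with $C^d$ block diagonal and $C^u$ strictly block triangular. By (8), $[z^{|C|}\|C^d\|]_p<\infty$.

Split each elementary factor of $C$ in this way and expand. Terms with $n$ or more strictly triangular factors vanish, so

$$C=\sum_{q=0}^{n-1}\ \sum_{C=C_0E_1C_1\cdots E_qC_q}C_0^dE_1^uC_1^d\cdots E_q^uC_q^d.$$

For $p=1$, the weighted sum over $C$ is bounded by a finite sum of products of convergent series. For $p=\infty$, there are $O(|C|^{n-1})$ terms, and this factor is again absorbed by decreasing $z$. □

### 2.2 Convergence and uniqueness

We return to the system of an entire map $F$.

**Corollary 7.** *If $\sigma<1$, the statements of Theorem 4 on the sum of the trees, on $F$ in $x_0+Z_*$ and on the sequence $\{x_k\}$ hold.*

*Proof.* Take $z>1$ with $z\sigma<1$. By Lemma 6,

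$$c:=\sum_Tz^{|T|}\|T\|+\sum_Cz^{|C|}\|C\|<\infty. \tag{13}$$

So $Z_*$ is compact and convex, and all the series below converge absolutely.

For $u,v\in Z_*$ let $L=\sum_k\sum_{i=1}^kA_k(u,\dots,u,\cdot,v,\dots,v)$, with the empty slot in position $i$. Then $\Phi(u)-\Phi(v)=L(u-v)$, and $L=\Phi'(u)$ if $u=v$. Expanding $u$ and $v$ in trees gives $L=\sum_Ec_EE$ with $|c_E|\le1$. Hence $\sum_l\|L^l\|\le c$, and $I-L$ is invertible. This proves that $F$ is injective and $F'$ is non-singular on $x_0+Z_*$.

Sorting the trees by their top node shows that $\sum_TT$ is a fixed point of $\Phi$. Thus $F(x_*)=0$.

Following [11, 17], give $s$ rank $0$. If the largest rank among $T_1,\dots,T_k$ is $j$, give $A_k(T_1,\dots,T_k)$ rank $j$ when that rank occurs once, and rank $j+1$ otherwise. This is the Strahler number. By induction, a tree of rank $j$ has weight at least $2^j$.

Let $u_j\in Z_*$ be the sum of the trees of rank less than $j$, so that $u_0=0$. A tree other than $s$ has rank at most $j$ exactly when all its children have rank less than $j$, or one has rank $j$ and the others have smaller rank. Therefore

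$$u_{j+1}=\Phi(u_j)+\Phi'(u_j)(u_{j+1}-u_j).$$

This is Newton's equation for $u-\Phi(u)=0$. So $x_j=x_0+u_j$, and $\|x_*-x_j\|\le cz^{-2^j}$ by (13). Letting $z$ increase to $1/\sigma$ gives (5).

Finally,

$$x_{j+1}-x_*=F'(x_j)^{-1}\big[F(x_*)-F(x_j)-F'(x_j)(x_*-x_j)\big].$$

Since $F'(\cdot)^{-1}$ and $F''$ are bounded on $x_0+Z_*$, the convergence is Q-quadratic. □

### 2.3 Existence of a majorant

**Lemma 8.** *If $F$ has a majorant at $x_0$, then $\sigma<1$ and $Z_*\subset Z(t)$.*

*Proof.* Let $\widehat T\in\mathbb R^N_+$ and $\widehat C$ be the values of the expressions $T$ and $C$ when $s,A_k$ are replaced by $b,P_k$. By convexity, $Z(\tau)+Z(\tau')=Z(\tau+\tau')$. So (3) and multilinearity give

$$T\in Z(\widehat T),\qquad C\,Z(t)\subset Z(\widehat Ct).$$

By (4), there are $z>1$ and $\varepsilon>0$ with $zb+\varepsilon t+\sum_kP_k(t,\dots,t)\le t$. Induction on the height shows that the sum of all trees built from the $P_k$, with $zb+\varepsilon t$ at every leaf, is at most $t$. Expand this sum, and keep the terms in which $\varepsilon t$ occurs at most once:

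$$\sum_Tz^{|T|}\widehat T+\varepsilon\sum_Cz^{|C|}\widehat Ct\le t.$$

The first sum gives $Z_*\subset Z(t)$. By (4), $t>0$, so $Z(t)$ is the unit ball of a norm. In this norm $\|C\|\le\sum_i(\widehat Ct)_i/t_i$, whence $\sum_Cz^{|C|}\|C\|\le N/\varepsilon$. As $|\operatorname{tr}C|\le n\|C\|$, we get $\sigma\le1/z<1$. □

**Lemma 9.** *If $\sigma<1$, then $F$ has a majorant at $x_0$.*

*Proof.* Take $z$ and $c$ as in (13), and let $U$ be the closed unit ball. Choose $0<\varepsilon\le1$, and then $M\ge1$, so that

$$\varepsilon^2\sum_ka_kc^k<\frac\varepsilon2,\qquad \sum_{|T|>M}z^{|T|}\|T\|+\sum_{|C|>M}z^{|C|}\|C\|<\frac\varepsilon2. \tag{14}$$

As indices take all trees and all contexts of weight at most $M$. Put

$$Z_T=[-T,T],\qquad Z_C=C(U),\qquad b=e_s,\qquad t_T=z^{|T|-1/2},\qquad t_C=\varepsilon z^{|C|}.$$

Note that $Z_I=U$ and $t_I=\varepsilon$. Define $P_k(e_{i_1},\dots,e_{i_k})$ as follows.

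- If at most one of the indices is a context, inserting them in $A_k$ produces a tree or a context $X$. Take $e_X$ if $|X|\le M$, and $\|X\|e_I$ otherwise.
- If two or more indices are contexts, take $a_k\|i_1\|\cdots\|i_k\|\,e_I$.

Then (3) holds. We check (4) one component at a time.

The $s$-component of the left side is $1<t_s$. A component $X\ne s,I$ receives exactly one monomial, whose value is $z^{-(k-1)/2}t_X<t_X$. In the $I$-component, the tuples of the first kind produce distinct expressions $X$, so they contribute less than $\varepsilon/2$ by the second inequality in (14). The tuples of the second kind contribute at most $\varepsilon^2\sum_ka_kc^k<\varepsilon/2$. □

Corollary 7 and Lemmas 8 and 9 together prove Theorem 4.

### 2.4 The best norm

The definitions of $\alpha_*$ and $r_m$ make sense for any system, and the next two propositions hold in that generality. Call a norm *admissible* if $\|A\|\le1$ for every map $A$ of the system. A large multiple of any norm is admissible.

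**Proposition 10.** *For every system,*

$$\inf\{\|s\|:\ \|\cdot\|\text{ admissible}\}=\alpha_*=\sup_mr_m.$$

*Proof.* In an admissible norm, $|\operatorname{tr}C|/n\le\rho(C)\le\|C\|\le\|s\|^{|C|}$. Hence $\alpha_*\le\sup_mr_m\le\|s\|$.

Conversely, take $z>0$ with $z\alpha_*<1$. By Lemma 6 with $p=\infty$, all the numbers $z^{|T|}\|T\|$ and $z^{|C|}\|C\|$ are bounded by some $c$. Choose $0<\varepsilon\le1$ with $\varepsilon a_kc^k\le1$ for all $k$. Let $J$ be the closed convex hull of the vectors

$$\pm z^{|T|}T\qquad\text{and}\qquad\varepsilon z^{|C|}Cu,\quad\|u\|\le1.$$

It is bounded and symmetric, and it contains a neighborhood of $0$. So it is the unit ball of a norm.

Apply $A\in\mathcal A_k$ to $k$ of these generators. If none is of the second type, the result is of the first type. If exactly one is, the result is of the second type. If two or more are, the result has norm at most $\varepsilon^2a_kc^k\le\varepsilon$, so it is of the second type with $C=I$. By multilinearity, $A(J,\dots,J)\subset J$. The new norm is therefore admissible, and in it $s$ has norm at most $1/z$. □

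**Proposition 11.** *Let $D\ge2$. If $\mathcal A_k$ is empty for all $k>D$, then (7) holds.*

*Proof.* Only the upper bound needs proof, and we may assume $\alpha_*>0$. Put $M=(2D)^nl$ and $\theta=2^{-1/(4nDM)}$. By Proposition 10, there is an admissible norm with $\alpha_*\le\|s\|<\alpha_*/\theta$. Both $\alpha_*$ and $r_m$ are positively homogeneous of degree one in $s$. So we may rescale $s$ to have

$$\|s\|=1,\qquad\theta<\alpha_*\le1.$$

We claim that some product of $n$ contexts, each of weight in $[l,DM]$, has norm greater than $1/2$. Given the claim, Proposition 3 yields a context $P$ with $l\le|P|\le n^2DM=m$ and $\rho(P)\ge\delta_n$. Then $r_m\ge\delta_n^{1/l}\ge\delta_n^{1/l}\alpha_*$, as required.

Suppose the claim is false. First,

$$M\le|T|\le DM\quad\Longrightarrow\quad\|T\|\le1/2. \tag{15}$$

To see this, descend from the top of $T$ through heaviest children until the weight is at most $|T|/2$. This gives $T=CS$ with $|C|\ge|T|/2$ and $|S|\ge|T|/(2D)$. Doing so $n$ times gives $T=C_n\cdots C_1S$ with every $|C_i|\in[l,DM]$. Since $\|S\|\le1$, (15) follows.

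Now view an arbitrary context $C$ as a tree with an empty leaf. Mark the nodes whose subtree contains the empty leaf or has weight at least $M$. The marked nodes form a rooted tree. Its leaves are the empty leaf and the tops of $q\ge0$ disjoint subtrees satisfying (15). It has at most $q$ branching nodes, and at most $2q+1$ maximal chains of nodes with exactly one marked child.

Each chain is a product of elementary contexts of weight at most $(D-1)M$. Cut it into consecutive pieces of weight in $[M,DM]$, with a remainder of weight less than $M$. Group consecutive pieces into blocks of $n$. Every block has norm at most $1/2$ and weight at most $nDM$. The part of the chain outside the blocks also has weight at most $nDM$.

Let $g$ be the total number of blocks. Counting the $q$ subtrees, the unmarked children of branching nodes, and the chains, we find

$$|C|\le qDM+qDM+(g+2q+1)\,nDM\le4nDM\,(q+g+1).$$

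The $q$ subtrees and the $g$ blocks are disjoint parts of a multilinear expression whose other parts have norm at most $1$. Hence $\|C\|\le2^{-(q+g)}\le2\theta^{|C|}$. This gives $\alpha_*\le\theta$, a contradiction. □

We can now prove Theorem 5. The number $\alpha_{\|\cdot\|}$ does not change when the norm is multiplied by a constant. Unless all $A_k$ vanish, in which case the theorem is trivial, the constant can be chosen so that $\sup_k\|A_k\|^{1/(k-1)}=1$. Also, $\alpha_{\|\cdot\|}\le\|s\|$ in every admissible norm. So the equalities in (6) follow from Proposition 10, and (7) is Proposition 11.

The inequality $\alpha_*\le\sigma$ is clear from (2). For the remaining one, take $\lambda>0$ with $\lambda\alpha_*<3-2\sqrt2$. In some admissible norm,

$$\|\lambda s\|<3-2\sqrt2=\max_{0<t<1}\Big(t-\sum_{k\ge2}t^k\Big).$$

So the problem with $\lambda s$ in place of $s$ has a majorant with $N=1$, and Lemma 8 gives $\lambda\sigma<1$. Hence $\sigma\le(3+2\sqrt2)\alpha_*$, and Theorem 5 is proved.

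### 2.5 Twice differentiable operators

We now drop analyticity. Let $\Omega\subset\mathbb R^n$ be open, let $F:\Omega\to\mathbb R^n$ be of class $C^2$ with $F''$ bounded, and let $F'(x_0)$ be non-singular. Let $f:[0,R)\to\mathbb R$ be of class $C^2$, with $f''>0$, and satisfy **h1** and **h2**. Put

$$G(u)=F'(x_0)^{-1}F(x_0+u),\qquad s=-G(0),\qquad H_{t,w}=G''(tw)/f''(t).$$

Starting from the segment $K_0=[-s,s]/f(0)$, define

$$K_{j+1}=\operatorname{conv}\big(K_j\cup\{H_{t,w}(u,v):\ 0\le t<R,\ u,v,w\in K_j\}\big),$$

as long as $x_0+tK_j\subset\Omega$ for all $0\le t<R$. Let $K=\bigcup_jK_j$ and $V=\operatorname{span}K$. The following condition involves no norm.

**(S)** *All the sets $K_j$ are defined, and every finite product of the $n\times n$ matrices $H_{t,w}(u,\cdot)$, with $0\le t<R$ and $u,w\in K$, has spectral radius at most $1$.*

**Theorem 12.** *Let $F$ and $f$ be as in this subsection.*

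1. *If $B(x_0,R)\subset\Omega$ and (1) hold in some norm, then (S) holds.*
2. *If (S) holds, then for every $\delta>0$ there is a norm on $V$ such that $G$ maps the ball $B(0,R)$ of $V$ into $V$ and satisfies (1) there, with center $0$ and with $f+\delta$ in place of $f$.*
3. *If (S), **h3** and **h4** hold, then Newton's method for $F$ from $x_0$ is well defined and converges Q-quadratically to a zero of $F$.*

*Proof.* In item 1, condition (1) gives $\|G''(x)\|\le f''(\|x\|)$. Since $f''$ is non-decreasing, $\|H_{t,w}\|\le1$ whenever $\|w\|\le1$. By induction, every $K_j$ is defined and lies in the closed unit ball. So the matrices in (S) have norm at most $1$.

For item 2, note that $K$ is convex and symmetric, and that $H_{t,w}(K,K)\subset K$ for $w\in K$. The restrictions of these maps to $V$ form a bounded set, because $f''\ge f''(0)>0$. Together with the vector $s/f(0)$ they form a system on $V$, whose trees lie in $K$. By (S), all its contexts have spectral radius at most $1$.

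Proposition 10 gives a unit ball $J\subset V$ with $s\in(f(0)+\delta)J$ and $H_{t,w}(J,J)\subset J$ for all $w\in K$ and $0\le t<R$. The set $K'=K\cap J$ is a bounded symmetric convex neighborhood of $0$ in $V$. Take its gauge as the norm. Then $\|s\|\le f(0)+\delta$.

If $x\in V$ and $\|x\|<t<R$, then $x=tw$ with $w\in K'$. So $x_0+x\in\Omega$ and $G''(x)(K',K')\subset f''(t)K'$. Letting $t$ decrease to $\|x\|$ gives $\|G''(x)\|\le f''(\|x\|)$ on $V$. Taylor's formula at $0$ shows that $G(x)\in V$, and integration along segments gives (1).

For item 3, **h4** implies that $f$ takes a negative value. So $f+\delta$ satisfies **h1**–**h4** for small $\delta>0$. Let $t_\delta$ be its first root. By item 2 and Theorem 1, Newton's method for the restriction of $G$ to $V$ stays in $B(0,t_\delta)$ and converges Q-quadratically to a zero.

It remains to check that $G'$ is non-singular on all of $\mathbb R^n$ at the iterates. Each iterate has the form $x=tw$, with $w\in K$ and $t<t_\delta$, and

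$$G'(x)-I=\int_0^tf''(\tau)\,H_{\tau,w}(w,\cdot)\,d\tau.$$

By (S), the trace of the $q$-th power of this matrix has modulus at most $n(1+f'(t))^q$ for every $q$. Its spectral radius is therefore at most $1+f'(t)<1$. □

## 3 Final Remarks

In the examples below $x_0=0$.

**Comparison with scalar majorants.** Let $F(x,y)=(x-a,\ y-1-xy)$. A context of weight $m\ge1$ has trace zero unless all its side trees are $s$. There are $2^m$ such contexts, each of trace $(a/2)^m$. So $\sigma=|a|$ and $\alpha_*=|a|/2$. Theorem 4 applies for $|a|<1$, and for $a=1$ there is no solution.

On the other hand, (1) and **h1** imply $f(t)\ge\|s\|-t+\|A_2\|t^2$. So **h3** forces $\alpha_{\|\cdot\|}\le1/4$. For $|a|>1/2$, Theorem 1 thus applies in no norm and with no majorant function.

**Non-negative systems.** Suppose that $s$ and all $A_k$ have non-negative coefficients in some basis. Then $\sigma<1$ exactly when $\Phi$ has a fixed point $u\ge0$ with $\rho(\Phi'(u))<1$. One direction follows from the proof of Corollary 7. For the other, take coordinate segments, $b=s$, $P_k=A_k$ and $t=u+\varepsilon(I-\Phi'(u))^{-1}(1,\dots,1)$ with $\varepsilon>0$ small. So the trace test is exact for such systems, and the basis need not be known.

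**The limit case.** Let $F(x,y)=(x-\tfrac12-\tfrac12x^2,\ y-1-xy)$ and $f(t)=(1-t)^2/2$. Then $K\subset\{u:|u_1|\le1\}$, and $H_{t,w}(u,\cdot)$ is triangular with both diagonal entries equal to $-u_1$. So (S) and **h1**–**h3** hold. Also $\sum_Cz^{|C|}|\operatorname{tr}C|=2(1-z)^{-1/2}$, so $\sigma=1$. Yet $F$ has no zero. Hence $\sigma<1$ cannot be weakened to $\sigma\le1$ in Theorem 4, and **h4** cannot be dropped from Theorem 12.

**Poles and infinite dimension.** For $F(x,y)=(x-1,\ y-x^2/(1-x))$ all non-empty contexts are nilpotent, but there is no zero. So analyticity near $x_0$ does not suffice in Theorem 4.

On $C[0,1]$, let $F(u)(t)=u(t)-2-\int_0^tu^2$. All non-empty contexts are compact Volterra operators and have spectral radius zero. Again there is no zero, since the solution $2/(1-2t)$ blows up. Thus the eigenvalue formula in (6) fails in Banach spaces even for a compact quadratic nonlinearity. This contrasts with the linear Berger–Wang formula, which extends to precompact sets of compact operators [20].

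**Finite tests.** For a polynomial map, Theorems 4 and 5 show that Newton's method converges if

$$\delta_n^{-1/l}\,r_m<3-2\sqrt2$$

for some $l$, with $m$ as in (7). This test uses finitely many eigenvalues. It succeeds for some $l$ exactly when $\alpha_{\|\cdot\|}<3-2\sqrt2$ in some norm. By (7), $\alpha_*$ is also continuous in $(s,A_2,\dots,A_D)$, and it can be computed to any accuracy from rational data.

The constants in (7) are too large for practical use, but the weight $m$ must grow exponentially with $n$. For $n\ge2$ take $s=e_1$, $A_2(e_i,e_i)=e_{i+1}$ for $i\le n-2$, and $A_2(e_{n-1},e_n)=A_2(e_n,e_{n-1})=e_n$, with all other products zero. Then $r_m=0$ for $m<2^{n-2}$, while $\alpha_*=1$.

The borderline case cannot be decided by any algorithm, as a reduction like that of Rosenfeld [18] shows. Given rational $d\times d$ matrices $M_1,M_2$, define a symmetric bilinear map on $\mathbb R^2\oplus\mathbb R^d$ by $H(e_1,e_1)=e_2$ and $H(e_i,v)=M_iv$ for $v\in\mathbb R^d$, with all other products zero. Let $F(x)=x-\tfrac12e_1-\tfrac12H(x,x)$. Kantorovich's condition $\|s\|\,\|F''\|\le1/2$ holds in some norm exactly when $M_1$ and $M_2$ have norm at most $1$ for a common norm on $\mathbb R^d$. (For sufficiency, use $|u_1|+|u_2|+\|v\|$.) This means that their products are bounded, which is undecidable [3].
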